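# An Asymptotically Sharp Gain Condition for Distributed Estimation with Quantized Measurements and Communication over Unbalanced Markovian Switching Topologies

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the estimation-fusion algorithm of Wang, Guo, Zhao and Zhang, which identifies a parameter from binary measurements and noisy one-bit links. Their convergence theorem needs balanced digraphs and a ratio $\gamma/\beta$ of step coefficients of order $\sigma^{-3}$, where $\sigma$ is the cooperative excitation level. We keep their bounded regressors, compact prior set and known noise laws, but require only that the union of the Markovian digraphs be strongly connected. Mean-square convergence is proved whenever $\gamma/\beta$ exceeds an explicit threshold $K_0\sigma^{-1/2}+O(1)$. In the worst case as $\sigma\to0$, both the exponent and the constant $K_0$ are optimal: below this level there are systems whose error almost surely stays away from zero. The threshold for the rate $O(1/k)$ is determined in the same sense, and exponential moment bounds and almost sure rates are obtained. Finally, a randomized two-level encoder is shown to give convergence for all positive gains.

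**Key words:** Distributed estimation, quantized communication, unbalanced digraphs, stochastic approximation, critical gain

## 1 Introduction

### 1.1 Background and Motivations

A sensor that receives one noisy bit per step cannot read its neighbor's estimate. It can instead track that estimate with a second recursion and use the tracked value in its consensus term. Wang et al. (2024) built the estimation-fusion type quantized distributed identification (EFTQDI) algorithm on this idea, with tracking gain $\gamma$ and fusion gain $\beta$. For balanced Markovian digraphs, their main theorem gives mean-square convergence if

$$
\frac{\gamma}{\beta}>\frac1{2\mu}\Big(2c_h\bar N+\sigma(\bar H^2+\lambda_m^2)+\frac{8c_h^4\bar N^2}{3\sigma^3}\Big).\tag{1}
$$

Here $\sigma$ and $\mu$ measure the excitation of the network and of the links, and $\bar H$ bounds that of a single measurement. The largest number of neighbors is $\bar N$, the largest Laplacian norm is $\lambda_m$, and $c_h\ge1$ bounds the ratios of nearby step sizes.

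Weak signals or poor connectivity make $\sigma$ small. Already at $\sigma=0.01$, condition (1) asks for a ratio above $10^6/\mu$, and the channel noise enters the recursion multiplied by $\gamma$. It is therefore natural to ask whether any such condition is needed, and what the true threshold is.

### 1.2 Related literature

The closest work falls into two classes.

**Algorithms that reconstruct neighboring estimates:** The recursive projection method of Guo and Zhao (2013) was applied to binary-valued consensus by Wang et al. (2020) and to distributed identification by Wang et al. (2024). Recently, Gan et al. (2026) bounded the tracking error of a differentially compressed least mean squares algorithm on a fixed undirected graph with reliable links.

**Algorithms that compare binary signals directly:** Ke et al. (2025) and Wang et al. (2025) avoid reconstruction, need no gain ratio for convergence, and allow the data rate to decay. At full rate, the latter paper bounds the squared error by $O((\ln k)^{1+\epsilon}/k)$ almost surely. Both analyses use undirected graphs and the same dither law in the two directions of a link.

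Tight Lyapunov analyses exist for error feedback in optimization (Thomsen et al., 2026), and long directed rings are known to destabilize higher-order consensus (Tegling et al., 2022). To our knowledge, no necessary gain condition is known for the EFTQDI algorithm.

### 1.3 Main contribution

- **Problem aspect:** Balance is removed. The union topology only has to be strongly connected.
- **Algorithm aspect:** For the unchanged algorithm, the required ratio falls from order $\sigma^{-3}$ to order $\sigma^{-1/2}$, and the new condition is implied by (1). No ratio condition is needed for convergence if every link is nearly isotropic, which a suitable encoder ensures.
- **Result aspect:** The thresholds for convergence and for the rate $O(1/k)$ are worst-case optimal as $\sigma\to0$, including their leading constants. Above the second threshold, with step size $1/k$ and $\beta>1/(2\sigma)$, the squared error is $O(\ln\ln k/k)$ almost surely.

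Sections 2 and 3 give the model and the algorithm. Section 4 states the results and Section 5 proves them. Section 6 evaluates the thresholds, and Section 7 concludes.

*Notations.* The Euclidean norm is $|\cdot|$, while $\|\cdot\|$ denotes weighted norms and operator norms. A star denotes the adjoint, and a scalar added to a matrix stands for a multiple of the identity. The letters $c,C$ denote positive deterministic constants that do not depend on time.

## 2 Problem formulation

### 2.1 Graph Preliminaries

There are $m\ge2$ sensors. A finite Markov chain $m_k$ selects the digraph at time $k$. Its weights $a_{ij,k}\ge0$ are positive exactly when $i$ receives from $j$. The *links* are the pairs $ij$ that occur in the union digraph.

Let $\bar a_{ij}$ be the stationary mean of $a_{ij,k}$, and let $\pi_{ij}$ be the stationary probability that link $ij$ is active. Put $D_i=\sum_j\bar a_{ij}$ and $D=\max_iD_i$. If the union is strongly connected, the mean Laplacian has a positive left null vector $\xi$, that is,

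$$
\sum_i\xi_i\bar a_{ij}=\xi_jD_j\quad\text{for all }j.\tag{2}
$$

Write $w_{ij}=\xi_i\bar a_{ij}$. For balanced digraphs one may take $\xi_i=1$.

### 2.2 System Description

Sensor $i$ holds an estimate $\theta_{k,i}$ of $\theta\in\mathbb R^n$. At time $k$ it obtains the measurement $s_{k,i}$ and, over each active link, the bit $z_{k,ij}$:

$$
s_{k,i}=I_{\{\phi_{k,i}^T\theta+d_{k,i}\le C_i\}},\qquad 
z_{k,ij}=I_{\{\psi_k^T\theta_{k-1,j}+\omega_{k,ij}\le C_{ij}\}}.
$$

The encoding vectors $\psi_k$ are deterministic. The $\sigma$-algebra $\mathcal F_k$ contains all variables up to time $k$ and the regressors $\phi_{k+1,i}$. Given $\mathcal F_{k-1}$, the noises $d_{k,i}$ and $\omega_{k,ij}$ have known distribution functions $F_{k,i}$ and $G_{k,ij}$, with densities $f_{k,i}$ and $g_{k,ij}$.

### 2.3 Assumptions

Fix an integer $h\ge1$. A *block* is a set $\{k+1,\dots,k+h\}$ with $k$ a multiple of $h$.

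**Assumption 1.** The union digraph is strongly connected. The chain $m_k$ is homogeneous, irreducible, aperiodic and Markov with respect to $\{\mathcal F_k\}$. Given $\mathcal F_{k-1}$, the state $m_k$ is independent of each $\omega_{k,ij}$.

**Assumption 2.** The parameter lies in a known compact convex set $\Omega$, with $\bar\theta=\max_{\eta\in\Omega}|\eta|>0$. Moreover, $|\phi_{k,i}|\le\bar\phi$ and $|\psi_k|\le\bar\psi$, and there are deterministic bounds

$$
\begin{aligned}
0<\underline f\le f_{k,i}(x)\le\bar f<\infty\quad&\text{for }|x-C_i|\le\bar\phi\bar\theta,\\
0\le\underline g_{k,ij}\le g_{k,ij}(x)\le\bar g_{k,ij}\le\infty\quad&\text{for }|x-C_{ij}|\le\bar\psi\bar\theta.
\end{aligned}
$$

**Assumption 3 (Cooperative excitation).** There is $\sigma>0$ such that, on every block and for all $x_1,\dots,x_m\in\mathbb R^n$,

$$
\sum_i\xi_ix_i^T\,\mathbb E\Big[\frac{\underline f}{h}\sum_{l=k+1}^{k+h}\phi_{l,i}\phi_{l,i}^T\Big|\mathcal F_k\Big]x_i+\frac12\sum_{ij}w_{ij}|x_i-x_j|^2\ge\sigma\sum_i\xi_i|x_i|^2 .
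$$

**Assumption 4 (Link excitation).** Each link has constants $0<\mu_{ij}\le\nu_{ij}\le\infty$ such that, on every block,

$$
\frac{\pi_{ij}}h\sum_{l}\underline g_{l,ij}\psi_l\psi_l^T\ge\mu_{ij}I_n,\qquad 
\frac{\pi_{ij}}h\sum_{l}\bar g_{l,ij}\psi_l\psi_l^T\le\nu_{ij}I_n .
$$

The second requirement is void if $\nu_{ij}=\infty$.

**Assumption 5.** The step sizes satisfy $b_k>0$, $b_k\to0$, $\sum_kb_k=\infty$ and $b_{k+1}/b_k\to1$.

**Remark 2.1.** Wang et al. (2024) assume that the conditional average of $\phi_{l,i}\phi_{l,i}^T$ over all sensors and $h$ steps is at least $\delta_\phi^2I_n$. This implies Assumption 3. Indeed, the quadratic form can vanish only if all $x_i$ are equal, and then only if they are zero, so compactness gives a uniform $\sigma$.

Their $\sigma$ serves as a lower bound for this same form. In the balanced case, a lemma of Xie and Guo (2018) gives the value $\underline f\delta_\phi^2\hat\lambda_2/(2\underline f\bar\phi^2+\hat\lambda_2)$, where $\hat\lambda_2$ is the algebraic connectivity of the mirror graph. The formula printed in Wang et al. (2024) has $h\hat\lambda_2$ in place of $\hat\lambda_2$. Our comparisons hold for any $\sigma$ satisfying Assumption 3.

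**Remark 2.2.** Their channel assumptions give Assumption 4 with $\mu_{ij}=\underline g\,\underline\pi\delta_\psi^2$ in their notation, and $\nu_{ij}=\infty$. A balanced digraph with a spanning tree is strongly connected. The independence properties in Assumption 1 are used implicitly in their proof.

## 3 Algorithm Design

Let $\Pi_\Omega$ be the Euclidean projection onto $\Omega$. All initial values lie in $\Omega$.

**Algorithm 1 (EFTQDI; Wang et al., 2024).**

1. *Estimation.* With $\hat G_{k,ij}=G_{k,ij}(C_{ij}-\psi_k^T\hat\theta_{k-1,ij})$, set
$$
\hat\theta_{k,ij}=\Pi_\Omega\big\{\hat\theta_{k-1,ij}+\gamma b_kI_{\{a_{ij,k}>0\}}\psi_k(\hat G_{k,ij}-z_{k,ij})\big\}.
$$
2. *Fusion.* With $\hat F_{k,i}=F_{k,i}(C_i-\phi_{k,i}^T\theta_{k-1,i})$, set
$$
\theta_{k,i}=\Pi_\Omega\Big\{\theta_{k-1,i}+\beta b_k\Big(\phi_{k,i}(\hat F_{k,i}-s_{k,i})+\sum_ja_{ij,k}(\hat\theta_{k-1,ij}-\theta_{k-1,i})\Big)\Big\}.
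$$

**Remark 3.1 (Two-level encoder).** We also consider a variant based on probabilistic quantization (Aysal et al., 2008). Let $A=\bar\psi\bar\theta$ and $G^\pm=G_{k,ij}(C_{ij}\pm A)$. Using fresh private randomness, sensor $j$ feeds $A$ or $-A$ into the channel, with conditional mean $\psi_k^T\theta_{k-1,j}$. The receiver replaces $\hat G_{k,ij}-z_{k,ij}$ by

$$
A\,\frac{G^++G^--2z_{k,ij}}{G^+-G^-}-\psi_k^T\hat\theta_{k-1,ij}.\tag{3}
$$

The number of bits and the amplitude bound are unchanged. Only Corollary 4.1(ii) uses this variant.

## 4 Main results

### 4.1 Notation

Put $\rho=\beta/\gamma$, $\bar H=\bar f\bar\phi^2$, $\Lambda=2D+\bar H$ and $\mu=\min\mu_{ij}$. Taking all $x_i$ equal in Assumption 3 shows that $\sigma\le\bar H$. The anisotropy of the links is measured by

$$
r=\max_{ij}\frac12\Big(\frac1{\mu_{ij}}-\frac1{\nu_{ij}}\Big),\qquad 
\chi_{ij}=\frac{1-\mu_{ij}/\nu_{ij}}{1+\mu_{ij}/\nu_{ij}},\qquad \chi=\max_{ij}\chi_{ij}.
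$$

For $\tau\in[0,1)$, let $q=\sqrt{2D}+\sqrt\sigma$ and $q_\tau=\sqrt{(1-\tau)\Lambda+\tau q^2}$, and define

$$
\Gamma_\tau=\frac{rD(q+q_\tau)}{2(1-\tau)\sqrt\sigma},\qquad 
K_\tau=\frac{rD\big(\sqrt{2D}+\sqrt{2D+(1-\tau)\bar H}\big)}{2(1-\tau)} .
$$

Thus $\Gamma_\tau=K_\tau\sigma^{-1/2}+O(1)$ as $\sigma\to0$. We use three alternative conditions:

$$
\frac\gamma\beta>\Gamma_0+\frac{\sqrt{D\Lambda}}{\mu},\tag{4}
$$
$$
2\chi\big(1+\sqrt{D/\sigma}\big)<1,\tag{5}
$$
$$
\frac\gamma\beta>\Gamma_\tau+\frac{7\Lambda}{(1-\tau)\mu}.\tag{6}
$$

The errors are $x_{k,i}=\theta_{k,i}-\theta$, $y_{k,ij}=\hat\theta_{k,ij}-\theta$ and $\varepsilon_{k,ij}=\hat\theta_{k,ij}-\theta_{k,j}$. The total squared error is

$$
e_k=\sum_i|x_{k,i}|^2+\sum_{ij}|\varepsilon_{k,ij}|^2 .
$$

Node vectors carry the inner product $\sum_i\xi_ix_i^Tx_i'$, and link vectors carry $\sum_{ij}w_{ij}y_{ij}^Ty'_{ij}$. Define $(Px)_{ij}=x_i$, $(Qx)_{ij}=x_j$ and $\nabla=P-Q$. By (2),

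$$
\|Px\|=\|Qx\|\le\sqrt D\,\|x\|.\tag{7}
$$

A pair $H=\operatorname{diag}\{H_i\}$, $M=\operatorname{diag}\{M_{ij}\}$ with symmetric blocks is *admissible* if

$$
0\le H_i\le\bar H,\qquad H+\tfrac12\nabla^*\nabla\ge\sigma,\qquad \mu_{ij}\le M_{ij}\le\nu_{ij}.
$$

It defines the averaged system

$$
\dot x=u:=-Hx+P^*(y-Px),\qquad \dot y=v:=-\rho^{-1}M\varepsilon,\qquad \varepsilon=y-Qx.\tag{8}
$$

### 4.2 Convergence properties

The first lemma gives one Lyapunov function for all admissible pairs.

**Lemma 4.1.** *Suppose that (4), (5) or (6) holds, and put $\tau=0$ in the first two cases. Then there are $\lambda>2\tau\sigma$ and a positive definite quadratic form $W(x,y)$ such that $\dot W\le-\lambda W$ along (8) for every admissible pair. The form $W$ is a nonnegative combination of the terms $|x_i|^2$, $|y_{ij}|^2$ and $|\varepsilon_{ij}|^2$, and $|y_{ij}|^2$ is absent when $\nu_{ij}=\infty$.*

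**Remark 4.1.** Each of these terms is a squared distance between two points of the algorithm or $\theta$, so projection cannot increase $W$. Wang et al. (2024) treat the whole tracking error as a disturbance. Here its isotropic part is absorbed into $W$, and only the anisotropic part competes with $\sigma$.

The second lemma transfers this decay to the random recursion. Write $W_k=W(x_k,y_k)$.

**Lemma 4.2.** *Let Assumptions 1–5 hold, take $W,\lambda$ from Lemma 4.1, and let $0<\lambda'<\lambda$. There are $\epsilon,C,k_0>0$ with the following property. If $k'>k\ge k_0$ are multiples of $h$ and $\eta=\beta\sum_{l=k+1}^{k'}b_l$ satisfies $\max_{k<l\le k'}b_l\le\epsilon\eta$, then*

$$
W_{k'}\le(1-\lambda'\eta)W_k+\zeta+C\eta^2,\tag{9}
$$

*where $\mathbb E[\zeta|\mathcal F_k]=0$ and $|\zeta|\le C\eta(\sqrt{W_k}+\eta)$.*

**Theorem 4.1.** *Let Assumptions 1–5 hold. If (4) holds, or if (5) holds and $\beta,\gamma>0$ are arbitrary, then $\mathbb Ee_k\to0$. If in addition $\sum_kb_k^2<\infty$, then $e_k\to0$ almost surely.*

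**Remark 4.2.** Suppose that $b_{k+1}/b_k\to1$ is replaced by $c_h=\sup_{|k-l|<h}b_k/b_l<\infty$. Then mean-square convergence still holds under (4), evaluated at $\sigma/c_h$, $\mu_{ij}/c_h$ and $\nu_{ij}=\infty$. For weights at most one, as in Wang et al. (2024), even this version of (4) follows from (1). Both claims are proved in Section 5.3.

**Theorem 4.2.** *Let Assumptions 1–4 hold and $b_k=k^{-p}$. Suppose that either*

- *$0<p<1$, and (4) or (5) holds; or*
- *$p=1$, $\beta>1/(2\sigma)$, and (6) holds with $\tau=1/(2\beta\sigma)$.*

*Then $\sup_k\mathbb E\exp(ck^pe_k)<\infty$ for some $c>0$. In particular, $\mathbb Ee_k=O(k^{-p})$. Almost surely, $e_k=O(k^{-p}\ln k)$ if $p<1$, and $e_k=O(k^{-1}\ln\ln k)$ if $p=1$.*

**Remark 4.3.** The rate theorem of Wang et al. (2024) covers $p>1/2$. For $p=1$ it requires $\beta>2c_h/(3\sigma)$ and $\gamma$ of order at least $\sigma^{-4}$. By Theorem 4.2, $\beta=1/\sigma$ and $\gamma$ of order $\sigma^{-3/2}$ suffice.

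The encoder can be chosen so that (5) holds.

**Corollary 4.1.** *Let Assumptions 1–3 and 5 hold, and let $\psi_k/\bar\psi$ cycle through the standard basis. In each of the following cases, the conclusions of Theorem 4.1, and those of Theorem 4.2 for $b_k=k^{-p}$ with $0<p<1$, hold for all $\beta,\gamma>0$.*

*(i) Each $g_{k,ij}$ is a fixed density $g_{ij}$, continuous and positive at $C_{ij}$, and $\bar\psi$ is small enough in terms of these densities, $\bar\theta$ and $\sigma/D$.*

*(ii) The two-level encoder is used and $\inf_{k,ij}\underline g_{k,ij}>0$.*

Finally, the leading terms of (4) and (6) cannot be lowered.

**Theorem 4.3.** *Fix $D,\bar H>0$, $0<\mu<\nu<\infty$, $\tau\in[0,1)$ and $0<K<K_\tau$, where $r=(1/\mu-1/\nu)/2$. There is $R_0$ such that the following holds whenever*

$$
R_0\le\gamma/\beta\le K\sigma^{-1/2}.
$$

*In each case below, some system satisfies Assumptions 1–4 with the constants $D,\bar H,\sigma$, $\mu_{ij}=\mu$, $\nu_{ij}=\nu$, and Algorithm 1 behaves on it as stated for all initial values. The system has $n=2$, a fixed directed ring, deterministic regressors and independent uniform noises.*

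*(i) If $\tau=0$ and $b_k=k^{-p}$ with $1/2<p\le1$, then $\liminf_ke_k>0$ almost surely. The fusion estimates do not converge to $\theta$ in mean square.*

*(ii) If $\tau=1/(2\beta\sigma)$ and $b_k=1/k$, then $\limsup_kk\,\mathbb Ee_k=\infty$.*

*If $K<rD\sqrt{\bar H}/2$, then (i) can be achieved with two sensors and i.i.d. noises.*

**Remark 4.4.** Fix $D,\bar H,\mu,\nu$ as in Theorem 4.3. Let $\Gamma^\star(\sigma)$ be the smallest number such that $\gamma/\beta>\Gamma^\star(\sigma)$ guarantees $\mathbb Ee_k\to0$ under Assumptions 1–5 with these constants. Theorems 4.1 and 4.3 give

$$
\lim_{\sigma\to0}\sqrt\sigma\,\Gamma^\star(\sigma)=\frac D4\Big(\frac1\mu-\frac1\nu\Big)\Big(\sqrt{2D}+\sqrt{2D+\bar H}\Big).
$$

Letting $\nu\to\infty$ in the lower bound extends this to $\nu=\infty$. For the rate $O(1/k)$ with $\tau=1/(2\beta\sigma)$ fixed, the corresponding limit is $K_\tau$. When $D<1$, the examples also satisfy all standing assumptions of Wang et al. (2024), with window $2h$.

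These are worst-case statements. The examples use slowly rotating regressors and encoders. Attaining the exact constant also uses rings of growing size and channel noise levels that vary in time.

## 5 Proofs of the main results

We first collect two standard facts and prove two inequalities.

**Lemma 5.1.** *(a) (Polyak, 1987) If $p_t\ge0$ and $p_{t+1}\le(1-a_t)p_t+o(a_t)$, with $0<a_t\le1$ and $\sum a_t=\infty$, then $p_t\to0$.*

*(b) (Robbins and Siegmund, 1971) If $V_t\ge0$ is adapted and $\mathbb E[V_{t+1}|\mathcal F_t]\le V_t+a_t$ with summable constants $a_t\ge0$, then $V_t$ converges almost surely.*

The next lemma is a dissipation inequality for one link, in the spirit of the sector conditions of absolute stability theory (see Megretski and Rantzer, 1997).

**Lemma 5.2.** *Let $N$ be symmetric with $\|N-a\|\le a\chi$, where $a>0$ and $0\le\chi\le1$. Let $x,u,v\in\mathbb R^n$, $\varepsilon=-Nv$ and $y=x+\varepsilon$. Then for every $\alpha>0$,*

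$$
x^T\varepsilon+a\chi^2x^Tu+a(1-\chi^2)y^Tv+\frac\chi\alpha\varepsilon^T(v-u)\le\frac{a\chi}2\Big(\alpha|x|^2+\frac{|u|^2}\alpha\Big).
$$

**Proof.** Since $N\ge0$, we have $\varepsilon^Tv\le0$. The first three terms therefore sum to at most $x^Tg$, where $g=\varepsilon+av+a\chi^2(u-v)$. Using $|\varepsilon+av|\le a\chi|v|$ and $\chi^4\le\chi^2$,

$$
\begin{aligned}
|g|^2&\le a^2\chi^2|v|^2+2a\chi^2(\varepsilon+av)^T(u-v)+a^2\chi^2|u-v|^2\\
&=a^2\chi^2|u|^2+2a\chi^2\varepsilon^T(u-v).
\end{aligned}
$$

If $\chi=0$, then $g=0$. Otherwise apply $x^Tg\le\frac{a\chi\alpha}2|x|^2+\frac{|g|^2}{2a\chi\alpha}$. ∎

For an admissible $H$, $\delta\in(0,1)$ and $s=1-\delta$, define

$$
\mathcal D_0=\langle x,Hx\rangle+\tfrac12\|\varepsilon-\nabla x\|^2,\qquad 
\mathcal D=\mathcal D_0+\frac s{2\delta}\|\varepsilon\|^2,\qquad 
\mathcal D'=\mathcal D-\tau s\sigma\|x\|^2 .
$$

Bounding $\|x\|$ and $\|u\|$ separately by $\mathcal D$ would give the right exponent but not the right constant. The joint bound (11) is an operator form of the inequality of Buzano (1974).

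**Lemma 5.3.** *With $u$ as in (8),*

$$
\|x\|^2\le\frac{\mathcal D}{s\sigma},\qquad\|\varepsilon\|^2\le\frac{2\delta\mathcal D}s,\qquad\|u\|^2\le\Lambda\mathcal D .\tag{10}
$$

*Hence $\mathcal D'\ge(1-\tau)\mathcal D$. Moreover, for $\alpha=q_\tau\sqrt{s\sigma}$,*

$$
\frac{rD}2\Big(\alpha\|x\|^2+\frac{\|u\|^2}\alpha\Big)\le\frac{\Gamma_\tau}{\sqrt s}\,\mathcal D'.\tag{11}
$$

**Proof.** Put $S=H+\frac s2\nabla^*\nabla\ge s\sigma$ and $\varepsilon'=\varepsilon-\delta\nabla x$. Completing the square, and using $P=\frac12\nabla+\frac12(P+Q)$, gives

$$
\mathcal D=\langle x,Sx\rangle+\frac{\|\varepsilon'\|^2}{2\delta},\qquad 
u=-Sx-\frac s2(P+Q)^*\nabla x+P^*\varepsilon' .
$$

The first two bounds in (10) are now clear. Since $y-Px=\varepsilon-\nabla x$, we have $\|u\|\le\sqrt{\bar H}\langle x,Hx\rangle^{1/2}+\sqrt D\|\varepsilon-\nabla x\|$. The Cauchy–Schwarz inequality then gives the third.

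Give the pairs $(x,\varepsilon')$ the Hilbert norm $\sqrt{\mathcal D}$. Consider the linear maps $X(x,\varepsilon')=\sqrt{s\sigma}\,x$ and $U(x,\varepsilon')=u$. Then $\|X\|\le1$, $\|U\|^2\le\Lambda$ and $X^*a=\sqrt{s\sigma}\,(S^{-1}a,0)$. Also

$$
\|\nabla S^{-1}a\|^2\le\frac2s\langle a,S^{-1}a\rangle\le\frac{2\|a\|^2}{s^2\sigma}.
$$

With (7), this yields $\|UX^*\|\le\sqrt{s\sigma}\,(1+\sqrt{2D/\sigma})\le q$.

Let $G=(I-\tau X^*X)^{-1}$ and $G'=(I-\tau XX^*)^{-1}$. Then $\|G'\|\le1/(1-\tau)$, $GX^*=X^*G'$ and $G=I+\tau X^*G'X$. It follows that

$$
\|XGX^*\|\le\frac1{1-\tau},\qquad\|UGX^*\|\le\frac q{1-\tau},\qquad\|UGU^*\|\le\Lambda+\frac{\tau q^2}{1-\tau}=\frac{q_\tau^2}{1-\tau}.
$$

Let $L$ be the column operator with entries $q_\tau^{1/2}XG^{1/2}$ and $q_\tau^{-1/2}UG^{1/2}$. The diagonal blocks of $LL^*$ have norm at most $q_\tau/(1-\tau)$, and the other two have norm at most $q/(1-\tau)$. Thus $\|L\|^2\le(q+q_\tau)/(1-\tau)$. Since $\mathcal D'$ is the quadratic form of $G^{-1}$, this means

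$$
q_\tau s\sigma\|x\|^2+\frac{\|u\|^2}{q_\tau}\le\frac{q+q_\tau}{1-\tau}\,\mathcal D'.
$$

Multiplying by $rD/(2\sqrt{s\sigma})$ proves (11). ∎

### 5.1 Proof of Lemma 4.1

We have $\langle Px,y-Px\rangle=\frac12(\|y\|^2-\|Px\|^2-\|y-Px\|^2)$. By (7), therefore,

$$
\langle x,u\rangle=-\mathcal D_0+\langle Qx,\varepsilon\rangle+\tfrac12\|\varepsilon\|^2=-\mathcal D_0+\langle y,\varepsilon\rangle-\tfrac12\|\varepsilon\|^2.\tag{12}
$$

By (10), $\mathcal D$ dominates a fixed positive definite form, uniformly in $H$. It is thus enough to prove $\dot W+2\tau\sigma W\le-c\mathcal D$.

**Part I: Condition (5).** Take $\delta=1/2$ and

$$
2W=\|x\|^2+\sum_{ij}\frac{2\rho\,w_{ij}}{\mu_{ij}+\nu_{ij}}|y_{ij}|^2 .
$$

Since $\|I-2M_{ij}/(\mu_{ij}+\nu_{ij})\|\le\chi$, (12) gives $\dot W\le-\mathcal D+\chi\|y\|\|\varepsilon\|$. By (7) and (10), $\|y\|\|\varepsilon\|\le2(1+\sqrt{D/\sigma})\mathcal D$. This proves the claim.

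**Part II: Condition (4).** Put $\ell=\rho/\mu$ and $\delta=\ell\sqrt{D\Lambda}$. Each of (4) and (6) implies $\delta<1$. Let $c_{ij}=\frac\rho2(\mu_{ij}^{-1}+\nu_{ij}^{-1})$, so that $c_{ij}\le\ell$ and $c_{ij}\chi_{ij}\le\rho r$. With $\alpha$ from Lemma 5.3, define

$$
2W=\|x\|^2+\sum_{ij}w_{ij}\Big[c_{ij}\chi_{ij}^2|x_j|^2+c_{ij}(1-\chi_{ij}^2)|y_{ij}|^2+\frac{\chi_{ij}}\alpha|\varepsilon_{ij}|^2\Big]+\frac\ell\delta\|\varepsilon\|^2 .
$$

The last term contributes to $\dot W$ the amount

$$
\frac\ell\delta\langle\varepsilon,v-Qu\rangle\le\frac1\delta\big(-\|\varepsilon\|^2+\ell\sqrt D\|\varepsilon\|\|u\|\big)\le-\frac{\|\varepsilon\|^2}{2\delta}+\frac\delta2\mathcal D .
$$

On each link, apply Lemma 5.2 to $x_j,u_j,v_{ij}$, with $N=\rho M_{ij}^{-1}$, $a=c_{ij}$ and $\chi=\chi_{ij}$. Sum with the weights $w_{ij}$, and use (7), (11) and (12). The result is

$$
\dot W\le-\mathcal D+\frac\delta2\mathcal D+\frac{\rho\Gamma_\tau}{\sqrt s}\mathcal D'.\tag{13}
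$$

For $\tau=0$, condition (4) says that $\rho\Gamma_0<s$. Hence $\rho\Gamma_0/\sqrt s<\sqrt s\le1-\delta/2$, which proves the claim.

**Part III: Condition (6).** Use the same $W$. Now $\ell\Lambda<1/7$ and $\delta\le\ell\Lambda/\sqrt2<0.102$. Also $\alpha\ge\sqrt s\,\sigma$, because $q_\tau^2\ge\sigma$. By (10),

$$
\begin{aligned}
\sigma(2W-s\|x\|^2)&\le\sigma\Big[\delta\|x\|^2+\ell\big(\sqrt D\|x\|+\|\varepsilon\|\big)^2+\Big(\frac1\alpha+\frac\ell\delta\Big)\|\varepsilon\|^2\Big]\\
&\le\frac{\mathcal D}s\Big[\delta+\ell\big(\sqrt D+\sqrt{2\delta\sigma}\big)^2+\frac{2\delta}{\sqrt s}+2\ell\sigma\Big]\le\frac{5\ell\Lambda}s\mathcal D .
\end{aligned}
$$

The last step uses $(\sqrt D+\sqrt{2\delta\sigma})^2\le(\frac12+2\delta)\Lambda$. Combining this with (13) and $\mathcal D\le\mathcal D'/(1-\tau)$ gives

$$
\dot W+2\tau\sigma W\le-\frac{\mathcal D'}s\Big[1-\rho\Gamma_\tau-\frac{3\delta/2+5\ell\Lambda}{1-\tau}\Big].
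$$

The bracket is positive by (6), since $3\delta/2\le2\ell\Lambda$. ∎

### 5.2 Proof of Lemma 4.2

Let $X_l=(x_l,y_l)$, and let $\beta b_l\Delta_l$ be its increment before projection. The vectors $\Delta_l$ are uniformly bounded. Since $\Pi_\Omega$ is nonexpansive and fixes $\Omega$, the structure of $W$ gives

$$
W_{k'}\le W_k+Z+C\eta^2,\qquad Z=\sum_{l=k+1}^{k'}\beta b_l\,W'(X_{l-1})\Delta_l ,
$$

where $W'$ is the derivative of $W$. Moreover, $|X_l-X_k|\le C\eta$ on the window. Hence $\zeta=Z-\mathbb E[Z|\mathcal F_k]$ has the stated properties, and it remains to bound $\mathbb E[Z|\mathcal F_k]$.

The vector $\mathbb E[\Delta_l|\mathcal F_{l-1}]$ has node and link components

$$
-H_{l,i}x_{l-1,i}+\sum_j\mathbb E[a_{ij,l}|\mathcal F_{l-1}](y_{l-1,ij}-x_{l-1,i})\quad\text{and}\quad-\rho^{-1}M_{l,ij}\varepsilon_{l-1,ij},
$$

where

$$
H_{l,i}=\tilde f_{l,i}\phi_{l,i}\phi_{l,i}^T,\qquad M_{l,ij}=\mathbb P(a_{ij,l}>0|\mathcal F_{l-1})\,\tilde g_{l,ij}\psi_l\psi_l^T .
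$$

Here $\tilde f_{l,i}\in[\underline f,\bar f]$ and $\tilde g_{l,ij}\in[\underline g_{l,ij},\bar g_{l,ij}]$ are $\mathcal F_{l-1}$-measurable difference quotients of $F_{l,i}$ and $G_{l,ij}$.

If $\nu_{ij}=\infty$, then $M_{l,ij}$ enters the bound only through a nonpositive multiple of $\varepsilon_{l-1,ij}^TM_{l,ij}\varepsilon_{l-1,ij}$. We may then replace $\tilde g_{l,ij}$ by $\underline g_{l,ij}$, which is at most $1/(2\bar\psi\bar\theta)$. If $\nu_{ij}<\infty$, Assumption 4 bounds $M_{l,ij}$. All coefficients are now bounded, so replacing $X_{l-1}$ by $X_k$ throughout costs at most $C\eta^2$.

After this replacement, the bound on $\mathbb E[Z|\mathcal F_k]$ is $\eta$ times the derivative of $W$ at $X_k$ along a linear vector field. Its coefficients are the averages, with weights $\beta b_l/\eta$, of

$$
\mathbb E[H_{l,i}|\mathcal F_k],\qquad\mathbb E[a_{ij,l}|\mathcal F_k],\qquad\mathbb E[M_{l,ij}|\mathcal F_k].
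$$

By Assumption 5, replacing each $b_l$ by its block mean changes these averages by $o(1)$ as $k_0\to\infty$. The averaged $H$ is then admissible, by Assumption 3 and the tower property.

By Assumption 1, $\mathbb E[a_{ij,l}|\mathcal F_k]-\bar a_{ij}$ and $\mathbb P(a_{ij,l}>0|\mathcal F_k)-\pi_{ij}$ decay geometrically in $l-k$. Each weight is at most $\beta\epsilon$, so these differences contribute $O(\epsilon)$. The density bounds are deterministic, so Assumption 4 places the spectrum of the averaged $M_{ij}$ within $O(\epsilon)$ of $[\mu_{ij},\nu_{ij}]$.

Thus the coefficients are within $O(\epsilon)+o(1)$ of those of (8) for some admissible pair. Lemma 4.1 yields

$$
\mathbb E[Z|\mathcal F_k]\le-\big(\lambda-O(\epsilon)-o(1)\big)\eta W_k+C\eta^2 .
$$

Take $\epsilon$ small and $k_0$ large. ∎

### 5.3 Proof of Theorem 4.1

Cut time into windows of a fixed length $L$, a large multiple of $h$. Let $\eta_t$ be the value of $\eta$ on window $t$. By Assumption 5, Lemma 4.2 applies for all large $t$, with $\eta_t\to0$ and $\sum\eta_t=\infty$. Taking expectations in (9) and using Lemma 5.1(a) gives $\mathbb EW_{tL}\to0$.

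If $\sum b_k^2<\infty$, then $W_{tL}$ converges almost surely by Lemma 5.1(b), and its limit must be zero. Finally, $e_k\le C(W_{tL}+\eta_t^2)$ on window $t$. ∎

**Proof of Remark 4.2.** Each $b_l$ is at least $1/c_h$ times its block mean. Using this bound in Section 5.2, in place of the replacement by block means, proves Lemma 4.2 with the modified constants. End the window that starts at $k$ at the first block boundary where $\eta\ge\epsilon^{-1}\sup_{l>k}b_l$. Then $\eta_t\to0$, and Lemma 5.1(a) applies as before.

For the comparison, rename $\sigma/c_h$ and $\mu/c_h$ as $\sigma$ and $\mu$. Put $T_1=\sigma\bar H^2$, $T_2=\sigma\lambda_m^2$ and $T_3=\bar N^2/\sigma^3$. Then $\mu$ times the right side of (1) equals $\bar N+T_1/2+T_2/2+4T_3/3$. With $r=1/(2\mu)$, $\mu$ times the right side of (4) is at most

$$
\Big(\frac14+\sqrt2\Big)D+\frac D4\sqrt{\frac{\bar H}\sigma}+\frac{\bar H}{2\sqrt2}+\frac{D^{3/2}}{\sqrt{2\sigma}} .\tag{14}
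$$

We have $D\le\min\{\bar N,\lambda_m\}$, $\bar N\ge1$ and $\sigma\le\bar H$. The weighted arithmetic–geometric mean inequality gives

$$
D\le D\sqrt{\frac{\bar H}\sigma}\le\frac{3T_1}{10}+\frac{5T_3}6,\qquad 
\bar H\le\frac{\bar N}3+\frac{T_1}2+\frac{T_3}6,\qquad 
\frac{D^{3/2}}{\sqrt\sigma}\le\frac{5T_2+3T_3}8 .
$$

Bound $0.88D$ by $0.88\bar N$, and apply these inequalities to the rest of (14). The result is at most $\bar N+0.49T_1+0.45T_2+1.2T_3$. ∎

### 5.4 Proof of Theorem 4.2

Use the fixed windows of Section 5.3. Then $\eta_t/\eta_{t+1}=1+p/t+O(t^{-2})$. If $p<1$, then $1/t=o(\eta_t)$. If $p=1$, then $\eta_t\sim\beta/t$, and we may choose $\lambda'>2\tau\sigma=1/\beta$. In both cases there is $a>0$ such that, for large $t$,

$$
(1-\lambda'\eta_t)\,\eta_t/\eta_{t+1}\le1-2a\eta_t .
$$

Put $Y_t=\epsilon_0W_{tL}/\eta_t$. By (9) and Hoeffding's lemma, if $\epsilon_0>0$ is small, then for large $t$

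$$
\mathbb E[e^{Y_{t+1}}|\mathcal F_{tL}]\le\exp\{(1-2a\eta_t+C\epsilon_0\eta_t)Y_t+C\eta_t\}\le\exp\{(1-a\eta_t)Y_t+C\eta_t\}.\tag{15}
$$

Jensen's inequality gives $\ln\mathbb Ee^{Y_{t+1}}\le(1-a\eta_t)\ln\mathbb Ee^{Y_t}+C\eta_t$. Hence $\sup_t\mathbb Ee^{Y_t}<\infty$. Since $k^pe_k\le C(Y_t+1)$ on window $t$, the moment bounds follow.

Let $S_t=\sum_{l<t}\eta_l$. By (15), $e^{Y_t-CS_t}$ is eventually a supermartingale. The maximal inequality gives

$$
\mathbb P\big(\max\{Y_t:\ j\le S_t<j+1\}>2\ln j\big)\le Cj^{-2}.
$$

By the Borel–Cantelli lemma, $Y_t=O(\ln S_t)$ almost surely. It remains to note that $S_t$ has order $t^{1-p}$ if $p<1$, and order $\ln t$ if $p=1$. ∎

### 5.5 Proof of Corollary 4.1

Replace $h$ by $nh$, which preserves Assumption 3. In case (i), take $\mu_{ij}$ and $\nu_{ij}$ to be $\pi_{ij}\bar\psi^2/n$ times the infimum and supremum of $g_{ij}$ on $|x-C_{ij}|\le\bar\psi\bar\theta$. Then $\chi\to0$ as $\bar\psi\to0$, so (5) holds for small $\bar\psi$.

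In case (ii), $G^+-G^-$ is bounded away from zero, so (3) is bounded. The first term of (3) is an unbiased estimate of the channel input, so (3) has conditional mean $-\psi_k^T\varepsilon_{k-1,ij}$. Section 5.2 therefore applies with $\tilde g_{l,ij}=1$ and $\mu_{ij}=\nu_{ij}=\pi_{ij}\bar\psi^2/n$. Thus $\chi=0$. ∎

### 5.6 Proof of Theorem 4.3

We construct a wave that travels around the ring and is amplified by the tracking lag. Rotating coordinates are a classical source of such instability (Markus and Yamabe, 1960). Parts IV and V adapt the idea that noise keeps stochastic approximation away from unstable points (Pemantle, 1990; Brandière and Duflo, 1996).

In Parts I and II, $\rho\to0$, and all estimates are uniform in $0<\sigma\le K^2\rho^2$. These two parts determine $R_0$.

**Part I: The averaged system.** Sensor $i$ receives from sensor $i+1$ modulo $m$, with weight $D$. We treat two constructions together.

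- *Ring:* $m$ is the largest integer with $D(1-\cos(2\pi/m))\ge\sigma$, and $\kappa=2\pi/m$, $h_0=0$. Thus $\kappa=(1+o(1))\sqrt{2\sigma/D}$.
- *Pair:* $m=2$, $\kappa=0$ and $h_0=\sigma$.

Let $c_0=(1/\mu+1/\nu)/2$, $r'\in[0,r]$ and $\varpi=D\kappa+\rho rD\bar H/2$. Define

$$
J=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad 
H_0=\begin{pmatrix}h_0&0\\0&\bar H-h_0\end{pmatrix},\qquad 
M_0^{-1}=\begin{pmatrix}c_0&-r'\\-r'&c_0\end{pmatrix}.
$$

Then $\mu\le M_0\le\nu$. At continuous time $S$, put

$$
R_i(S)=e^{(\varpi S+i\kappa)J},\qquad H_i=R_iH_0R_i^T,\qquad M_{j-1,j}=R_jM_0R_j^T .
$$

Use the coordinates $\tilde x_i=R_i^Tx_i$ and $\tilde y_j=R_j^Ty_{j-1,j}$.

We check that $(H,M)$ is admissible. For two sensors this is clear. For the ring, write $\tilde x_i=(a_i,a_i')^T$. The quadratic form of $H+\frac12\nabla^*\nabla$ equals

$$
\sum_i\Big[D(1-\cos\kappa)|\tilde x_i|^2+\bar Ha_i'^2+\frac{D\cos\kappa}2|\tilde x_{i+1}-\tilde x_i|^2-D\sin\kappa\;a_i'(a_{i+1}-a_{i-1})\Big].
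$$

By the Cauchy–Schwarz inequality, the last three terms have a nonnegative total once $2D\sin^2\kappa\le\bar H\cos\kappa$. This holds for small $\rho$.

In the new coordinates, (8) has a constant matrix $\mathcal A$. The discrete Fourier transform in $i$ splits it into the blocks

$$
\mathcal A_z=\begin{pmatrix}-\varpi J-H_0-D&Dze^{\kappa J}\\M_0/\rho&-\varpi J-M_0/\rho\end{pmatrix},\qquad z^m=1 .
$$

Block elimination gives $\det(\lambda-\mathcal A_z)=\det(M_0/\rho)\det B_z(\lambda)$, where

$$
B_z(\lambda)=(\lambda+\varpi J+H_0+D)\big(I+\rho M_0^{-1}(\lambda+\varpi J)\big)-Dze^{\kappa J}.
$$

**Part II: The spectrum.** Take $r'=r$. The entries of $B=B_1(-\tau\sigma)$ are

$$
\begin{aligned}
B_{11}&=(1-\tau)\sigma-\rho rD\varpi+o(\rho^2),&B_{12}&=-(\varpi-D\kappa)+O(\rho^2),\\
B_{21}&=\varpi-D\kappa+O(\rho^2),&B_{22}&=\bar H+O(\rho^2).
\end{aligned}
$$

Put $\varsigma=\sqrt\sigma/\rho\in(0,K]$. For the ring,

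$$
\frac{\det B}{\bar H\rho^2}=(1-\tau)\varsigma^2-rD\sqrt{2D}\,\varsigma-\frac{r^2D^2\bar H}4+o(1).
$$

The positive root of this quadratic is $K_\tau$. For two sensors the linear term is absent, and the positive root at $\tau=0$ is $rD\sqrt{\bar H}/2$. In both cases $\det B<0$ for small $\rho$. Since $\det B_1(\lambda)\to+\infty$ as $\lambda\to+\infty$, the matrix $\mathcal A$ has a real eigenvalue

$$
\lambda>-\tau\sigma .\tag{16}
$$

For (ii), we keep $r'=r$ and this eigenvalue.

For (i), (16) shows that $\mathcal A$ has a positive eigenvalue at $r'=r$. At $r'=0$ the links are isotropic, so Lemma 4.1 with $\chi=0$ shows that $\mathcal A$ is Hurwitz. By continuity, we can fix $r'$ so that the largest real part of an eigenvalue is zero. Let $\lambda$ be an eigenvalue on the imaginary axis.

All such eigenvalues are semisimple when $\rho$ is small. Indeed, uniformly in $|z|=1$ and $r'$,

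$$
\rho\mathcal A_z=\begin{pmatrix}0&0\\M_0&-M_0\end{pmatrix}+o(1),
$$

so $\mathcal A_z$ has two eigenvalues with real part below $-\mu/(2\rho)$. Also, uniformly for $\lambda$ in compact sets,

$$
\det B_z(\lambda)=\big(\lambda+D(1-z)\big)\big(\lambda+\bar H+D(1-z)\big)+o(1).
$$

By Rouché's theorem, a third eigenvalue lies within $\bar H/2$ of $-\bar H-D(1-z)$. So each block has at most one eigenvalue on the imaginary axis, counted with multiplicity. Consequently, in case (i) there is a real matrix $\Sigma>0$ with

$$
\mathcal A^T\Sigma+\Sigma\mathcal A\le0.\tag{17}
$$

**Part III: Realization with binary data.** Let $\Omega$ be the unit disk, $\theta=0$, $C_i=C_{ij}=0$ and $h=2m$. Let $\eta_t$ be the sum of $\beta b_l$ over block $t$, and put $S_t=\sum_{l<t}\eta_l$ and $R_{t,i}=R_i(S_t)$. All noises are independent and uniform on intervals centered at zero.

Give the measurement noise the density $f=1/(16\bar H)$. In block $t$, set

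$$
\phi_{k,i}=f^{-1/2}R_{t,i}\big((-1)^k\sqrt{h_0},\ \sqrt{\bar H-h_0}\big)^T .
$$

Write $M_0=\sum_{a=1}^2\mu_ao_ao_a^T$ with $o_1,o_2$ orthonormal. Label the $2m$ slots of a block by pairs $(j,a)$.

- *Ring:* In slot $(j,a)$ use $\psi_k=\bar\psi R_{t,j}o_a$, where $\bar\psi=8m\nu$. In that slot, the link with sender $j$ has noise density $2(\mu+m(\mu_a-\mu))/\bar\psi^2$. All other links have density $2\mu/\bar\psi^2$.
- *Pair:* Use the constant density $g=1/(32\nu)$, and $\psi_k=\sqrt{2\mu_a/g}\,R_{t,j}o_a$ in slot $(j,a)$.

The block averages of $f\phi_{k,i}\phi_{k,i}^T$ and $g_{k,j-1,j}\psi_k\psi_k^T$ are exactly $R_{t,i}H_0R_{t,i}^T$ and $R_{t,j}M_0R_{t,j}^T$. Each density times the corresponding bound $\bar\phi$ or $\bar\psi$ is at most $1/4$. Hence Assumptions 1–4 hold with the required constants, the conditional mean increments before projection are linear, and every bit has conditional variance at least $3/16$.

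Let $Z_t$ be the vector $(\tilde x,\tilde y)$ at time $th$, in the frames $R_{t,i}$. Within block $t$ we have $\beta b_l=\eta_t/h+O(\eta_t^2)$. For large $t$, no projection is active in that block if $|Z_t|\le1/2$. Therefore

$$
Z_{t+1}=e^{\eta_t\mathcal A}Z_t+\zeta_t+\varrho_t,\qquad|\zeta_t|\le C\eta_t,\qquad|\varrho_t|\le C\eta_t^2+C\eta_tI_{\{|Z_t|>1/2\}}.\tag{18}
$$

Here $\zeta_t$ is the sum of the centered increments of the block, so $\mathbb E[\zeta_t|\mathcal F_{th}]=0$.

**Part IV: The noise excites the chosen mode.** Let $\mathbf w\ne0$ satisfy $\mathbf w^*\mathcal A=\lambda\mathbf w^*$. The link part of $\mathbf w$ is nonzero, because $De^{\kappa J}$ is invertible. The bits at a given time are conditionally independent, and the sum of $\psi_k\psi_k^T$ over a block is uniformly positive definite. Hence $\mathbb E[|\mathbf w^*\zeta_t|^2|\mathcal F_{th}]\ge c\eta_t^2$. Define

$$
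\vartheta_t=e^{-\lambda S_t}\mathbf w^*Z_t,\qquad 
Y_t=\vartheta_t+\sum_{l\ge t}e^{-\lambda S_{l+1}}\mathbf w^*\zeta_l,\qquad 
v_t^2=\sum_{l\ge t}|e^{-\lambda S_{l+1}}|^2\eta_l^2 .
$$

In case (i), $v_t^2=\sum_{l\ge t}\eta_l^2\to0$. In case (ii), $S_t=\beta\ln t+O(1)$, and $a=-\beta\lambda<1/2$ by (16). Thus $v_t$ has exact order $t^{a-1/2}$.

Given $\mathcal F_{th}$, the second absolute moment of $Y_t$ is at least $|\vartheta_t|^2+cv_t^2$. By Burkholder's inequality, the fourth is at most $C(|\vartheta_t|^2+v_t^2)^2$. The Paley–Zygmund inequality now gives

$$
\mathbb P(|Y_t|\ge cv_t\,|\,\mathcal F_{th})\ge c.\tag{19}
$$

On the other hand, if $\vartheta_t\to0$, then summing (18) gives

$$
Y_t=-\sum_{l\ge t}e^{-\lambda S_{l+1}}\mathbf w^*\varrho_l.\tag{20}
$$

**Part V: Completion of the proof.** For (ii), suppose that $\mathbb Ee_k=O(1/k)$. Then $\mathbb E|\vartheta_t|\to0$, and Chebyshev's inequality gives $\mathbb E|\varrho_t|=O(t^{-2})$. So (20) holds in $L^1$, and $\mathbb E|Y_t|=O(t^{a-1})=o(v_t)$. This contradicts (19).

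For (i), let $E=\{Z_t\to0\}$. On $E$, (18) and (20) give $|Y_t|=O(v_t^2)=o(v_t)$. Choose events $E_t\in\mathcal F_{th}$ with $\mathbb P(E_t\triangle E)\to0$. By (19),

$$
c\,\mathbb P(E_t)\le\mathbb P(E_t\cap\{|Y_t|\ge cv_t\})\to0 .
$$

Hence $\mathbb P(E)=0$.

Let $V_t=\min\{Z_t^T\Sigma Z_t,\ \lambda_{\min}(\Sigma)/4\}$. For large $t$, we have $\mathbb E[V_{t+1}|\mathcal F_{th}]\le V_t+C\eta_t^2$. This is trivial when $V_t$ equals the cap. Otherwise $|Z_t|\le1/2$, and it follows from (17) and (18). By Lemma 5.1(b), $V_t$ converges almost surely, and its limit is positive because $\mathbb P(E)=0$. Since the increments within a block tend to zero, $\liminf_ke_k>0$ almost surely.

Finally, the estimation step, nonexpansiveness of $\Pi_\Omega$ and $M_0\ge\mu$ give, for large $t$,

$$
\mathbb E|y_{(t+1)h}|^2\le(1-c\eta_t)\mathbb E|y_{th}|^2+C\eta_t\mathbb E|x_{th}|^2+C\eta_t^2 .
$$

If $\mathbb E|x_k|^2\to0$, Lemma 5.1(a) would give $\mathbb Ee_k\to0$. This contradicts Fatou's lemma. ∎

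## 6 Numerical example

The table evaluates the formulas above and does not report a simulation. Take a directed ring with $D=0.4$ and $\bar N=1$. Let $\bar H=\mu=1$ and $\nu=\infty$, and use the most favorable value $c_h=1$ in (1). The entries are approximate.

| $\sigma$ | Right side of (1) | Right side of (4) | $K_0\sigma^{-1/2}$ |
|---|---|---|---|
| $10^{-1}$ | $1.3\times10^{3}$ | $1.66$ | $0.71$ |
| $10^{-2}$ | $1.3\times10^{6}$ | $3.18$ | $2.24$ |
| $10^{-4}$ | $1.3\times10^{12}$ | $23.3$ | $22.4$ |

## 7 Conclusion

The EFTQDI algorithm does need a condition on its gain ratio, and the cause is the anisotropy of its links. Under Assumptions 1–5, which allow unbalanced Markovian digraphs, the worst-case threshold for anisotropic links is $(1+o(1))K_0\sigma^{-1/2}$ as $\sigma\to0$. The threshold for the rate $O(1/k)$ has the same form, with constant $K_\tau$. Encoders that make the links nearly isotropic give convergence for all gains.

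Two questions remain open: the exact threshold at a fixed $\sigma$, and whether convergence can fail with stationary regressors, i.i.d. noises and a periodic encoder.
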